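# Power Mean Margins and the Optimality of the Average Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of mistakes of the Perceptron algorithm is at most the inverse square of the average margin of those mistakes. We ask whether some algorithm has such a bound with the average replaced by a larger power mean, of exponent $p$. There are two sharp thresholds. With unlimited computation the bound is attainable exactly when $p<2$. In polynomial time it is attainable exactly when $p\le 1$, assuming the conjectured hardness of noisy XOR equations. Under the same assumption, the Perceptron's bound on its fraction of large-margin mistakes is optimal among efficient algorithms up to a universal constant, although an inefficient algorithm does almost quadratically better. For general additive algorithms we prove the limit $p\le1$ without any assumption.

## 1 Introduction

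Run the Perceptron algorithm on examples $(x_t,y_t)\in\mathcal R^n\times\{-1,+1\}$ with $\|x_t\|\le1$. Let $\mathcal M$ be the set of trials in which it errs, and let $m=|\mathcal M|$. A unit vector $u$ that classifies the examples correctly gives trial $t$ the margin $\gamma_t=y_t\,u\cdot x_t>0$. The Perceptron convergence theorem [Nov62] bounds $m$ by the inverse square of the smallest margin. Gentile and Warmuth [GW98] replaced the minimum by the average over the mistakes:
$$m\le \Big(\frac1m\sum_{t\in\mathcal M}\gamma_t\Big)^{-2}.\tag{1}$$

The minimum and the average are the power means of exponents $-\infty$ and $1$, and power means increase with the exponent. Is there a reason to stop at $1$? That is, for which $p$ does some algorithm guarantee
$$m\le C\,\Big(\frac1m\sum_{t\in\mathcal M}\gamma_t^{\,p}\Big)^{-2/p}\tag{2}$$
with a constant $C$ that does not depend on the dimension?

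The question concerns where the mistakes fall. Mistakes very close to the separating hyperplane cannot be avoided, but we would like them not to cause many mistakes far from it. Bound (1) allows about $\sqrt m$ mistakes of constant margin, while (2) allows only about $m^{1-p/2}$.

We answer the question through a finer quantity. For a fixed $A\ge3$, consider the fraction of the $T$ trials that are mistakes of margin at least $A/\sqrt T$. Our results are as follows, with universal constants in the last column.

| Algorithms | (2) is attainable iff | Best worst-case fraction |
|---|---|---|
| unrestricted | $p<2$ | $\Theta(A^{-2}\ln A)$ |
| polynomial time, under the XOR assumption of Section 5 | $p\le1$ | $\Theta(A^{-1})$ |

The second row is the main result. Its upper bound is simply Markov's inequality applied to (1). To see the size of the gap, suppose we want the mistakes of margin at least $\gamma$ to be at most a fixed small fraction $\rho$ of the trials. With unlimited computation, $O(\ln(1/\rho)/(\rho\gamma^2))$ trials suffice. The Perceptron algorithm achieves this after $1/(\rho\gamma)^2$ trials, and no efficient algorithm improves on that for all $\gamma$ by more than a universal factor. The gap occurs on linearly separable sequences.

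Earlier refinements of the Perceptron bound use powers of the amount by which a margin falls short of a target [FS98, MR13, BOZ17]. They give no more credit to large margins than (1) does. Indeed, we show that for $p>1$ every general additive algorithm [GLS97, GW98] violates (2) by a polynomial factor, already in three dimensions. Other bounds improve the dependence on the margin at the price of a factor depending on the dimension (see [MSZ25]).

Trade-offs between time and data for halfspaces are known for agnostic learning [DLS13] and, in the statistical query model, for random label noise [DDK+23]. We know of no earlier bound of the form (2) with $p>1$, and no earlier obstruction to one.

## 2 Preliminaries and the power mean margin

All norms are Euclidean. Instances $x_t$ and comparison vectors $u$ have norm at most $1$. We write $z_t=y_tx_t$, so that $\gamma_t=u\cdot z_t$, and we call $u$ *consistent* if $\gamma_t>0$ in all $T$ trials. The threshold function $\sigma_0$ is $-1$ on negative arguments and $+1$ otherwise, and $[a]_+=\max\{a,0\}$.

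For any algorithm, $\mathcal M$ and $m$ denote its set and number of mistakes. For $\gamma>0$ let
$$M(\gamma)=|\{t\in\mathcal M:\gamma_t\ge\gamma\}|,\qquad M^-(\gamma)=|\{t\in\mathcal M:\gamma_t\le-\gamma\}|.$$
The *$p$-mean margin* of a consistent $u$ is
$$\hat\gamma_p=\Big(\frac1m\sum_{t\in\mathcal M}\gamma_t^{\,p}\Big)^{1/p},$$
with $\hat\gamma_p=0$ if $m=0$.

Algorithms may be randomized and need not predict with a linear threshold function. We say that an algorithm *has the $p$-mean bound* if there is a constant $C$ such that, for every dimension, sequence and consistent $u$, we have $m\hat\gamma_p^2\le C$ with probability at least $3/4$. This property passes from $p$ to all smaller exponents, so it suffices to study $1\le p\le2$.

**Lemma 1** *If $1\le p\le2$ and $m\hat\gamma_p^2\le C$, then $M(A/\sqrt T)\le C^{p/2}A^{-p}\,T$ for every $A>0$.*

*Proof.* We have $\gamma^pM(\gamma)\le m\hat\gamma_p^p\le C^{p/2}m^{1-p/2}\le C^{p/2}T^{1-p/2}$. Set $\gamma=A/\sqrt T$. $\square$

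By (1), the Perceptron algorithm therefore satisfies $M(A/\sqrt T)\le T/A$.

## 3 The algorithms

A *general additive algorithm* is specified by a start vector $w_1$, a learning rate $\eta>0$ and a link function $\mathbf f$. As in [GW98], the link is the gradient of a potential $P$, has a positive definite Jacobian, and maps an open convex set onto $\mathcal R^n$. The identity link with $w_1=0$ gives the Perceptron algorithm.

The *voting algorithm* keeps a pool of vectors instead of one. After $k$ mistakes it has a vector $v_c$ and a credit $G_c>0$ for every word $c\in\{-,0,+\}^k$. It starts from the empty word, with vector $0$ and credit $1$. Vector $v_c$ votes $h(v_c\cdot x)$ on instance $x$, where $h(a)$ is the sign of $a$ if $|a|\ge2$ and is $0$ otherwise.

A word of length $k$ with $i$ nonzero letters has the prior weight
$$\pi(c)=\Big[(k+1)\binom ki2^i\Big]^{-1}.$$
Its extensions satisfy $\pi(c0)=\frac{k+1-i}{k+2}\pi(c)$ and $\pi(c\pm)=\frac{i+1}{2(k+2)}\pi(c)$, so their weights sum to $\pi(c)$.

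| | **General additive algorithm** | **Voting algorithm** |
|---|---|---|
| Prediction | $\sigma_0(w_t\cdot x_t)$ | $\sigma_0(S_t)$, where $S_t=\sum_c\pi(c0)\,G_c\,h(v_c\cdot x_t)$ |
| If correct | no change | no change |
| If wrong | $w_{t+1}=\mathbf f^{-1}(\mathbf f(w_t)+\eta z_t)$ | replace each $c$ by $c-$, $c0$, $c+$, where |
| | | $v_{c\pm}=v_c\pm z_t$ and $G_{c\pm}=G_c$, |
| | | $v_{c0}=v_c$ and $G_{c0}=G_c\,(1+\frac12h(v_c\cdot z_t))$ |

The voting algorithm has no parameters, but its pool has size $3^k$. It combines two known devices: experts indexed by the trials in which they are corrected [BPS09, RST10], and experts that may abstain [FSSW97].

## 4 Mistake bounds

We first bound the large-margin mistakes of the voting algorithm, at all scales at once. The comparison vector need not be consistent.

**Lemma 2** *For every sequence with $m\ge1$, every $u$ and every $\tau\in[m^{-1/2},1]$, the voting algorithm satisfies*
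$$M(3\tau)\le2M^-(\tau)+8\tau^{-2}\ln(em\tau^2).$$

*Proof.* Since $h$ is odd, a mistake changes $\sum_c\pi(c)G_c$ by $y_tS_t/2\le0$. Hence $\pi(c)G_c\le1$ for every word in the final pool.

Let $d=\tau^{-2}\in[1,m]$. We build one word $c$ letter by letter. At a mistake $t$, let $v$ be the vector of the prefix built so far and let $\Delta=(u/\tau-v)\cdot z_t$. Append the sign of $\Delta$ if $|\Delta|>1$, and append $0$ otherwise. A nonzero letter decreases $\|u/\tau-v\|^2$ by $2|\Delta|-\|z_t\|^2>1$. This squared distance starts at most at $d$, so $c$ has at most $d$ nonzero letters.

At a letter $0$ we have $|v\cdot z_t-\gamma_t/\tau|\le1$. The credit is then multiplied by $3/2$ whenever $\gamma_t\ge3\tau$, and it is halved only if $\gamma_t\le-\tau$. Thus
$$G_c\ge(3/2)^{M(3\tau)-d}\,2^{-M^-(\tau)}.$$
The function $(em/d)^d$ increases on $1\le d\le m$, so it bounds both $m+1$ and $\binom mi$ for $i\le d$. Hence $1/\pi(c)\le2^d(em/d)^{2d}$. Taking logarithms in $G_c\le1/\pi(c)$ gives
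$$(M(3\tau)-d)\ln\tfrac32\le(M^-(\tau)+d)\ln2+2d\ln(em/d).$$
The claim follows from $\ln2/\ln\frac32<2$, $\;2/\ln\frac32<5$ and $\ln(em/d)\ge1$. $\square$

Integrating over the scales gives the power mean bounds.

**Theorem 3** *For every sequence with $m\ge1$ and every $u$, the voting algorithm satisfies*
$$\sum_{t\in\mathcal M}[\gamma_t]_+^p\le18\sum_{t\in\mathcal M}[-\gamma_t]_+^p+\begin{cases}\big(\frac{21}{2-p}\big)^2m^{1-p/2}&\text{if }1\le p<2,\\[2pt]36\ln^2(em)&\text{if }p=2.\end{cases}$$
*In particular, it has the $p$-mean bound for all $p<2$ simultaneously. If $u$ is consistent and $A\ge3$, it also satisfies $M(A/\sqrt T)\le144\,TA^{-2}\ln A$.*

*Proof.* The left-hand side equals $3^p\int_0^1p\tau^{p-1}M(3\tau)\,d\tau$. Use $M(3\tau)\le m$ for $\tau<m^{-1/2}$ and Lemma 2 for the remaining $\tau$. With $\kappa=1-p/2$ and the substitution $m\tau^2=e^\lambda$, we obtain the upper bound
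$$18\sum_{t\in\mathcal M}[-\gamma_t]_+^p+9m^\kappa\Big(1+8\int_0^{\ln m}(1+\lambda)e^{-\kappa\lambda}\,d\lambda\Big).$$
For $0<\kappa\le1/2$ the parenthesis is at most $1+8/\kappa+8/\kappa^2\le49/(2-p)^2$. For $\kappa=0$ it is at most $4\ln^2(em)$. When $u$ is consistent and $p<2$, rearranging gives $m\hat\gamma_p^2\le(21/(2-p))^{4/p}$.

For the last claim put $\tau=A/(3\sqrt T)$. If $\tau>1$ then $M(3\tau)=0$. If $\tau<m^{-1/2}$ then $M(3\tau)\le m<9T/A^2$. Otherwise Lemma 2 gives $M(3\tau)\le72\,TA^{-2}\ln(eA^2/9)$. $\square$

The exponent $2$ cannot be reached. We show this with a knockout tournament, a type of adversary familiar from on-line load balancing [ANR95].

**Theorem 4** *For every algorithm and all integers $B,\ell\ge1$, there are a sequence of $T=B(2^\ell-1)$ examples and a consistent $u$ such that $M\big(1/(2\sqrt B)\big)\ge B\ell/4$ with probability at least $1/3$.*

*Proof.* Divide $B2^\ell$ coordinates into $B$ knockout tournaments of $\ell$ rounds each. A match between $i$, from the left sub-bracket, and $j$, from the right one, is presented as the instance $(e_i-e_j)/\sqrt2$. Its label is a fair coin, and $+1$ means that $i$ wins.

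Let $u_0$ have entry $B^{-1/2}$ at the $B$ champions and $0$ elsewhere. It has margin $1/\sqrt{2B}$ on the $B\ell$ matches played by champions and margin $0$ on the rest. Let $\nu_i$ be the total number of wins of $i$. The winner of a match ends with more wins than the loser, so $\nu\cdot z_t>0$ for all $t$. For small $\delta>0$, the normalization $u$ of $u_0+\delta\nu$ is consistent and has margin at least $1/(2\sqrt B)$ on the champions' matches.

Each match is a mistake with probability $1/2$. Whether its winner becomes champion depends only on later coins. So the number of mistakes in the champions' matches has mean $B\ell/2$. As it never exceeds $B\ell$, it is at least $B\ell/4$ with probability at least $1/3$. By averaging, some fixed outcome of the coins retains this probability. $\square$

On this event $m\hat\gamma_2^2\ge\ell/16$, so no algorithm has the $2$-mean bound. Given $A\ge3$, choose the least $\ell$ with $2^\ell-1\ge4A^2$. Then $2^\ell-1\le9A^2$, and for every $B$ the theorem gives
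$$M(A/\sqrt T)\ge \frac{T\log_2A}{18A^2}.$$
This completes the first row of the table.

We next show that no choice of link function improves on the average margin.

**Theorem 5** *Fix a general additive algorithm in dimension $n\ge3$ and an integer $R\ge1$. There are a sequence of at most $9R^2$ examples and a consistent $u$ with $M(1/5)\ge R$. On this sequence $m\hat\gamma_p^2\ge m^{1-1/p}/225$ for $1\le p\le2$.*

*Proof.* Let $\theta$ be the sum of the $z_t$ over past mistakes. The current weight vector is $\nabla\Phi(\theta)$, where $\Phi(\theta)=\eta^{-1}P^*(\mathbf f(w_1)+\eta\theta)$ and $P^*$ is the convex conjugate of $P$. The function $\Phi$ is strictly convex and continuously differentiable. We present a vector $z$ as the example $(-z,-1)$, which is a mistake exactly when $\nabla\Phi(\theta)\cdot z\le0$. By strict convexity,
$$\theta'\ne\theta\ \text{ and }\ \Phi(\theta')\le\Phi(\theta)\quad\Longrightarrow\quad\nabla\Phi(\theta)\cdot(\theta'-\theta)<0.\tag{3}$$

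Let $\theta^*$ minimize $\Phi$ on the sphere of radius $R$ about the origin. If it also minimizes $\Phi$ on the ball, present $z=u=\theta^*/R$ for $R$ trials. By (3), all are mistakes of margin $1$.

Otherwise some point inside the ball has a smaller value than $\theta^*$. Convexity along segments from that point gives $\Phi(\theta)>\Phi(\theta^*)$ whenever $\|\theta\|>R$. Choose a unit vector $u$ with $u\cdot\theta^*\ge0.8R$, not parallel to $w_1$ if $w_1\ne0$. Let $E=u^\perp$. The restriction of $\Phi$ to $E$ has at most one critical point.

In a first phase we drive $\theta$ outward within $E$. At a noncritical $\theta\in E$, consider the vectors $z\in E$ with
$$\|z\|<1,\qquad\|\theta+z\|^2>\|\theta\|^2+\tfrac12,\qquad\nabla\Phi(\theta)\cdot z<0.$$
They form an open subset of $E$. To see that it is nonempty, take $z\in E$ of length $0.9$, orthogonal to $\theta$, with $\nabla\Phi(\theta)\cdot z\le0$, and move it slightly against the projected gradient. We present a vector from this set for which $\theta+z$ is again noncritical. The initial point $0$ is critical only if $w_1=0$. In that case every first vector is a mistake, and we use any $z\in E$ of length $0.9$. After at most $8R^2$ mistakes we reach a point $\bar\theta\in E$ with $2R\le\|\bar\theta\|<3R$.

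In the second phase present $z=(\theta^*-\bar\theta)/(4R)$ for $R$ trials. This vector has norm below $1$ and margin at least $1/5$. For $0\le k<R$ the point $\bar\theta+kz$ lies outside the ball, and $z$ points from it toward $\theta^*$. By (3), all $R$ trials are mistakes.

Finally, add $\delta u$ to every vector of the first phase. For small $\delta>0$ all the strict inequalities survive, and $u$ becomes consistent. The last claim follows from $m\hat\gamma_p^p\ge5^{-p}R\ge5^{-p}\sqrt m/3$. $\square$

## 5 Bounds for polynomial-time algorithms

An algorithm runs in *polynomial time* if its time in trial $t$ is polynomial in $n$, $t$ and the bit length of the examples seen.

Let $s\in\{-1,+1\}^N$ be a uniformly random secret. A *noisy $q$-XOR equation* consists of a uniform tuple $I=(i_1,\dots,i_q)\in[N]^q$ and the label $y=\xi\,s_{i_1}\cdots s_{i_q}$. Here $\xi$ is an independent sign that equals $-1$ with probability $\varepsilon$. The problem of finding $s$ goes back to [Ale03], and we use the sampling model of [BHLM25].

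**XOR assumption.** *For every odd $q\ge3$ and all constants $\varepsilon\in(0,1/2)$ and $K$, no randomized polynomial-time algorithm recovers $s$ from $KN^{(q-1)/2}$ independent equations with probability at least $1/2$ for all large $N$.*

The known polynomial-time algorithms need about $N^{q/2}$ equations (see [BHLM25]). This threshold is conjectured to be optimal, and it is supported by lower bounds for statistical query algorithms [FPV15] and for sum-of-squares refutation [KMOW17]. Our assumption stays a factor $\sqrt N$ below it.

We turn each equation into an example whose features are products of fewer than half of its variables. Such products were used in [Dan16] to approximate a parity. Here a Hadamard code (compare [ST06]) combines them into a linear function that usually disagrees slightly with the label and occasionally agrees with it strongly. The disagreements are then repaired with one private coordinate per example, as in [FS98].

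Fix an even $r\ge4$ and put
$$Q=2^r,\qquad q=Q-1,\qquad\varepsilon=1/Q,\qquad T=Qq\,N^{(q-1)/2}.$$
All asymptotic notation below refers to $N\to\infty$ with $r$ fixed.

Index the $q$ positions of a tuple $I$ by the nonzero vectors $\alpha\in\mathbb F_2^r$. For $\beta\in\mathbb F_2^r$ define
$$H_\beta=\{\alpha\ne0:\alpha\cdot\beta=0\},\qquad\chi_\beta(I)=\prod_{\alpha\in H_\beta}s_{i_\alpha},\qquad g(I)=\sum_{\alpha:\,s_{i_\alpha}=-1}\alpha\ \in\mathbb F_2^r.$$
Thus $\chi_0(I)$ is the noiseless label, and $|H_\beta|=(q-1)/2$ for $\beta\neq0$. We have
$$\chi_0(I)\chi_\beta(I)=\prod_{\alpha\cdot\beta=1}s_{i_\alpha}=(-1)^{\beta\cdot g(I)}.$$
Summing characters gives, for every $b\in\mathbb F_2^r$,
$$\sum_{\beta\in\mathbb F_2^r}(-1)^{\beta\cdot b}\chi_\beta(I)=Q\,\chi_0(I)\,\mathbf 1[b=g(I)].\tag{4}$$

The instance space has a coordinate $(\beta,J)$ for each $\beta\ne0$ and $J\in[N]^{H_\beta}$. It also has a private coordinate for each $t\le T$. Let
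$$x_t(I,b)=\frac1{2\sqrt Q}\sum_{\beta\ne0}(-1)^{\beta\cdot b}\,e_{(\beta,\,I|_{H_\beta})}+\frac12e_t.$$
This vector is rational, has norm below $1$, and does not depend on $s$. Given $T$ equations $(I_t,y_t)$, draw independent uniform $b_t\in\mathbb F_2^r$ and present the examples $(x_t(I_t,b_t),y_t)$. Call trial $t$ *special* if $b_t=g(I_t)$ and $\xi_t=+1$.

**Lemma 6** *With probability $1-o(1)$ there is a consistent $u$ with margin $q/(6\sqrt T)$ in every special trial.*

*Proof.* By (4),
$$F_t:=y_t\sum_{\beta\ne0}(-1)^{\beta\cdot b_t}\chi_\beta(I_t)=\xi_t\big(Q\,\mathbf 1[b_t=g(I_t)]-1\big).$$
Define a vector $U$ by
$$U_{(\beta,J)}=\sqrt Q\prod_{\alpha\in H_\beta}s_{J_\alpha},\qquad U_t=y_t[1-F_t]_+.$$
Then $U\cdot z_t=\frac12\max\{F_t,1\}$. This is always positive, and it equals $q/2$ in special trials.

The coordinates $(\beta,J)$ contribute exactly $T$ to $\|U\|^2$. The variables $U_t^2$ are independent and identically distributed. Each equals $Q^2$ with probability $Q^{-2}$ and is at most $4$ otherwise, so its mean is at most $5$. Hence $\|U\|^2\le9T$ with probability $1-o(1)$. Take $u=U/(3\sqrt T)$. $\square$

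Unpredictability of the labels would not finish the argument. The special trials depend on the secret, and a learner might be right on all of them while being right only half the time overall. We show that such a learner gives the secret away.

Fix the learner's random bits. Let $\hat y_t(I,b)$ be the prediction it would make on $x_t(I,b)$ after the actual first $t-1$ examples. A *slice* of $\hat y_t$ is a vector $\phi\in\{-1,+1\}^N$ obtained by fixing $b$ and all entries of $I$ but one, and letting that entry range over $[N]$. A slice is *informative* if $|\phi\cdot s|\ge N/(2Q)$.

**Lemma 7** *With probability $1-o(1)$, either some $\hat y_t$ has an informative slice, or the learner errs in at least $T/(5Q)$ special trials.*

*Proof.* Condition on $s$, the learner's random bits and the first $t-1$ trials, and suppose that $\hat y_t$ has no informative slice. For any $b$ and $\beta$, choose a position $\alpha\in H_\beta$ and average over $i_\alpha$ first. This gives
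$$\big|\mathbb E_I[\hat y_t(I,b)\chi_\beta(I)]\big|\le\frac1{2Q}.$$
Multiply (4) by $\hat y_t(I,b)$, sum over $b$ and average over $I$. We get
$$\big|\mathbb E_I[\hat y_t(I,g(I))\,\chi_0(I)]\big|=\frac1Q\Big|\sum_{b,\beta}(-1)^{\beta\cdot b}\,\mathbb E_I[\hat y_t(I,b)\chi_\beta(I)]\Big|\le\frac12.$$
So $\hat y_t(I,g(I))\ne\chi_0(I)$ with probability at least $1/4$. Since $I_t$, $b_t$ and $\xi_t$ are independent, trial $t$ is a special mistake with conditional probability at least
$$\frac14\cdot\frac1Q\Big(1-\frac1Q\Big)\ge\frac{15}{64Q}.$$

Let $Y_t$ be the indicator that $\hat y_t$ has an informative slice or trial $t$ is a special mistake. Its conditional mean is always at least $15/(64Q)$. Since $15/64>1/5$, Azuma's inequality gives $\sum_tY_t\ge T/(5Q)$ with probability $1-o(1)$. $\square$

The remaining step amplifies a correlated guess by majority votes, in the manner of [BQ09].

**Lemma 8** *Given a list of polynomially many vectors in $\{-1,+1\}^N$, one of which is informative, and $2T$ fresh equations, one can find $s$ in polynomial time with probability $1-o(1)$.*

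*Proof.* Number the positions $1,\dots,q$ again and split the equations into two batches of size $T$. For each $\phi$ in the list, form a candidate $\hat s$ as follows. Its entry $\hat s_i$ is the sign of the sum of $y\,\phi_{i_2}\cdots\phi_{i_q}$ over the equations of the first batch with $i_1=i$.

Each of the $T$ equations contributes to $s_i$ times this sum an independent term in $[-1,1]$, with mean
$$\frac{1-2\varepsilon}N\Big(\frac{\phi\cdot s}N\Big)^{q-1}.$$
If $\phi$ is informative, this mean is positive and of order $1/N$, because $q-1$ is even. As $T\ge N^7$, Hoeffding's inequality and a union bound over $i$ show that this $\phi$ yields $\hat s=s$ with probability $1-o(1)$.

Output the candidate with the largest average of $y\,\hat s_{i_1}\cdots\hat s_{i_q}$ over the second batch. This average has mean $(1-2\varepsilon)(\hat s\cdot s/N)^q$. Since $q$ is odd, the mean for $s$ exceeds that of every other candidate by $\Omega(1/N)$. Hoeffding's inequality and a union bound over the list complete the proof. $\square$

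Together the three lemmas give our main result.

**Theorem 9** *Suppose the XOR assumption holds. For every polynomial-time algorithm and every $A\ge3$ there are arbitrarily long sequences, each with a consistent $u$, on which*
$$M(A/\sqrt T)\ge\frac T{130A}$$
*with probability at least $1/3$. Consequently, no polynomial-time algorithm has the $p$-mean bound for any $p>1$.*

*Proof.* Let $Q$ be the least power of $4$ with $Q-1\ge6A$. Then $16\le Q\le26A$.

Consider the following attack on $3T=O(N^{(q-1)/2})$ equations. Convert the first $T$ equations to examples and run the learner on them. By rerunning it with the same random bits, compute all slices of all the $\hat y_t$. There are at most $TQqN^{q-1}$ of them. Then apply the procedure of Lemma 8 to this list, using the other $2T$ equations.

The attack takes polynomial time. Its success probability is at least the probability that an informative slice exists, minus $o(1)$. By the assumption, an informative slice therefore exists with probability at most $1/2+o(1)$ for infinitely many $N$.

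For these $N$, Lemmas 6 and 7 show that with probability at least $1/2-o(1)$ there is a consistent $u$ with
$$M\big(q/(6\sqrt T)\big)\ge\frac T{5Q}\ge\frac T{130A}.$$
Note that $q/6\ge A$. The sequence and $u$ are independent of the learner's random bits. By averaging, we can fix both so that the inequality holds with probability at least $1/3$.

Now suppose that the algorithm has the $p$-mean bound for some $p\in(1,2]$. Since $1/3+3/4>1$, Lemma 1 gives $1/(130A)\le C^{p/2}A^{-p}$ for all $A\ge3$. This is false for large $A$. $\square$

**Conclusions:** Under the XOR assumption, the average is the largest power mean that can appear in a Perceptron-type bound for an efficient algorithm. Without a limit on computation, every exponent below $2$ is possible and $2$ is not. Two quantitative questions remain open. First, at $p=2$, Theorems 3 and 4 place the best worst-case value of $\sum_{t\in\mathcal M}\gamma_t^2$ between orders $\ln T$ and $\ln^2T$. Second, Theorem 9 treats each fixed $A$. It rules out every constant $C$ in (2), but does not determine how fast $C$ must grow with $m$.
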